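# Complexity of proximal methods in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations the vector proximal method of Bonnel, Iusem and Svaiter can take before its residual falls to $\varepsilon$, when the scalarization may change freely between steps. The problems are convex and posed on an infinite dimensional Hilbert space. The initial sublevel set lies within distance $R$ of the starting point, and the variation of the objective on it has a fixed bound. The answer depends on the ordering cone. For a polyhedral cone of dimension $\nu\ge2$, or a symmetric cone of rank $\nu\ge2$, the worst case is asymptotic to
$$\frac{\alpha R}{\varepsilon}\sqrt{\frac{\nu-1}{2-\sigma}\,\log\frac1\varepsilon},$$
where $\alpha$ is the regularization parameter and $\sigma\in[0,1)$ is the relative tolerance. For the positive cone of $L^\infty[0,1]$ it has order $\varepsilon^{-2}$. For arbitrary cones we prove upper and lower bounds in terms of one geometric function, and these characterize the cones for which each of the two orders occurs.

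## 1 Introduction

This paper concerns the speed of the proximal method for vector optimization. The data are a Hilbert space $X$, a Banach space $Y$ ordered by a closed, convex, pointed cone $C$ with nonempty interior, and a $C$-convex map $F$ from $X$ to $Y$, possibly with infinite values. We write $y\preceq y'$ if $y'-y\in C$, and $y\prec y'$ if $y'-y\in\operatorname{int}(C)$. One looks for a weakly efficient point, that is, a point $a$ such that $F(x)\prec F(a)$ has no solution.

We first recall the scalar case. For a convex function $f$, the proximal point method [14] takes
$$x_{n+1}=\operatorname{argmin}\Big\{f(x)+\frac\alpha2\|x-x_n\|^2\Big\}.$$
The vector $\alpha(x_n-x_{n+1})$ is a subgradient at $x_{n+1}$, and we call its norm the residual. If a minimizer lies within distance $R$ of $x_0$, the residual falls to $\varepsilon$ after $O(\alpha R/\varepsilon)$ steps ([2], [8]). For general maximal monotone operators the order is $(\alpha R/\varepsilon)^2$, and this is sharp [7].

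In the vector method of Bonnel, Iusem and Svaiter [1], $x_{n+1}$ is *any* weakly efficient point of
$$F(x)+\frac{\alpha_n}{2}\|x-x_n\|^2e_n\quad\text{on}\quad\Omega_n=\{x:F(x)\preceq F(x_n)\},$$
where $e_n\in\operatorname{int}(C)$. There is also an inexact version, with a relative tolerance $\sigma\in[0,1)$. Each step may thus use a different scalarization. This freedom is presented in [1] as the novelty of the method, and the convergence theorems there read the same for every cone. We ask how much the freedom can cost, and whether the cost depends on $C$.

The Fejér inequality in [1] gives the bound $O(\varepsilon^{-2})$, and we know of no better one for this method with arbitrary scalarizations. Complexity results for related methods concern the nonnegative orthant, with weights that are fixed or chosen by the algorithm. For convex problems, rates $O(1/n)$ in terms of function values are proved in [6] for steepest descent and in [16] for the proximal gradient method. Lower bounds for Pareto stationarity are obtained in [15] by lifting hard scalar problems.

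Let $N(\varepsilon)$ be the largest possible number of steps with residual greater than $\varepsilon$. Here $X$ is infinite dimensional, and we fix bounds on the regularization, on the radius of $\Omega_0$ and on the variation of $F$ over $\Omega_0$ (see Section 2). We prove the following, as $\varepsilon\to0$.

i) If $C$ is polyhedral of dimension $\nu\ge2$, or symmetric of rank $\nu\ge2$, then
$$N(\varepsilon)\sim\frac{\alpha R}{\varepsilon}\sqrt{\frac{\nu-1}{2-\sigma}\,\log\frac1\varepsilon}.\tag{1}$$

ii) The order is $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ for every cone with $2\le\dim Y<\infty$, and for the cone over the unit ball of $\ell^p$ when $1<p<\infty$. The scalar order $\varepsilon^{-1}$ fails for every cone with $\dim Y\ge2$.

iii) The order is $\varepsilon^{-2}$ for the positive cone of $L^\infty[0,1]$ and for the cones over the unit balls of $\ell^1$ and $\ell^\infty$, with their usual order units.

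iv) For every cone, $N(\varepsilon)$ is bounded above and below in terms of the length of its approximate flags of faces. This characterizes the cones having the orders in (ii) and (iii).

The lower bounds are attained by affine maps on simplices. In these examples the iterates are far from being Pareto critical, so a better stopping test would not help.

The number $\nu$ in (1) is the optimal parameter of a logarithmically homogeneous self-concordant barrier for $C$ ([9], [11], [12]), although the algorithm uses no barrier. For positive semidefinite $r\times r$ matrices it is $r$, and for a Lorentz cone it is $2$ in every dimension.

Two ideas come from earlier work. Richtárik and Li [13, Theorem 3.4] apply Jensen's inequality to the logarithm of a scalar optimality gap, and obtain a square root of a logarithm for the ball-proximal method. A similar factor appears in the path length bounds for quadratics in [10]. Our upper bound uses the same kind of estimate, with a barrier-like function of the vector gap. Our lower bounds specify a run through a Gram matrix and then interpolate, as in performance estimation ([4], [17]).

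Section 2 fixes the notation. Section 3 proves the upper bound in (1), and Section 4 the lower one. Section 5 treats arbitrary cones, and Section 6 collects some remarks.

## 2 Problem statement and notation

From now on $X$ is an infinite dimensional real Hilbert space, $Y\neq\{0\}$ is a real Banach space, and $C$ is as above. We use $\langle\cdot,\cdot\rangle$ for both the inner product and the duality pairing. Let $C^+\subset Y^*$ be the cone of functionals that are nonnegative on $C$. Fix $e\in\operatorname{int}(C)$ with $\|e\|=1$, and put
$$B=\{z\in C^+:\langle e,z\rangle=1\}.$$
Every nonzero element of $C^+$ has a positive multiple in $B$. The map $F:X\to Y\cup\{+\infty_C\}$ is proper and $C$-convex, and $\langle F(\cdot),z\rangle$ is lower semicontinuous for each $z\in B$.

Fix $\sigma\in[0,1)$ and $\alpha>0$. The method uses numbers $\alpha_n>0$ and unit vectors $e_n\in\operatorname{int}(C)$, and we require $\alpha_ne_n\preceq\alpha e$. This holds for some $\alpha$ whenever $\{\alpha_n\}$ is bounded, as is assumed in [1].

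A *run* consists of points $x_0,\dots,x_K\in\operatorname{dom}(F)$ and functionals $z_0,\dots,z_{K-1}\in B$ with the following properties. For each $n<K$, the point $x_n$ is not weakly efficient, $x_{n+1}\in\Omega_n$, and
$$\langle F(x)-F(x_{n+1}),z_n\rangle\ge\gamma_n\langle x_n-x_{n+1},x-x_{n+1}\rangle-\frac\sigma2\gamma_n\|x_n-x_{n+1}\|^2\quad\forall x\in\Omega_n,\tag{2}$$
where $\gamma_n=\alpha_n\langle e_n,z_n\rangle\in(0,\alpha]$.

Inequality (2) is the approximate subgradient condition of the inexact algorithm **ALG2** of [1], written out. For $\sigma=0$ it describes the exact algorithm **ALG1**. Indeed, the weakly efficient points of a $C$-convex map on a convex set are exactly the minimizers of its scalarizations by elements of $B$ [1, Theorem 1].

The *residual* of step $n$ is $\rho_n=\gamma_n\|x_n-x_{n+1}\|$. The *slope* of $F$ at $x$ is
$$s(x)=\sup\big(\{0\}\cup\{t>0: F(x')\preceq F(x)-t\|x'-x\|e\text{ for some }x'\ne x\}\big).$$
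It vanishes exactly at weakly efficient points. For differentiable multiobjective problems with $e=(1,\dots,1)$, it is the usual distance from the origin to the convex hull of the gradients. If $\sigma=0$, then (2) gives $s(x_{n+1})\le\rho_n$.

Fix $R,\Delta>0$, and consider all problems and starting points such that
$$\|x-x_0\|\le R\quad\text{and}\quad F(x_0)-F(x)\preceq\Delta e\qquad\forall x\in\Omega_0.\tag{3}$$
We define two worst-case quantities over this class.

- $N(\varepsilon)$ is the supremum, over all runs, of the number of indices $n$ with $\rho_n>\varepsilon$.
- $\underline N(\varepsilon)$ is the supremum of the lengths $K$ of runs in which $\alpha_n=\alpha$, $e_n=e$, $\rho_n>\varepsilon$ and $s(x_{n+1})>\varepsilon$ for all $n<K$.

The worst-case number of steps before the first residual of size at most $\varepsilon$ lies between $\underline N(\varepsilon)$ and $N(\varepsilon)$. We bound $N$ from above and $\underline N$ from below.

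Replacing $F$ by $F(R\,\cdot)/(\alpha R^2)$ and $\alpha_n$ by $\alpha_n/\alpha$ divides residuals and slopes by $\alpha R$, and divides $\Delta$ by $\alpha R^2$. **We therefore take $\alpha=R=1$.** In asymptotic statements, $C$, $e$, $\Delta$ and $\sigma$ are fixed.

**Lemma 1.** *For a run satisfying (3), put $w_n=F(x_n)-F(x_K)$ and $r_n=\langle w_{n+1},z_n\rangle$. Then $\Delta e\succeq w_0\succeq\dots\succeq w_K=0$, and*
$$\langle w_n-w_{n+1},z_n\rangle\ge\Big(1-\frac\sigma2\Big)\rho_n^2,\qquad\sum_{n<K}\big(2r_n+(1-\sigma)\rho_n^2\big)\le1.\tag{4}$$
*In particular,*
$$(1-\sigma)\,\varepsilon^2N(\varepsilon)\le1.\tag{5}$$

*Proof.* The order relations follow from (3) and $x_{n+1}\in\Omega_n$. Taking $x=x_n$ in (2) gives the first inequality in (4), because $\gamma_n\le1$. Taking $x=x_K$ gives
$$\frac{2r_n}{\gamma_n}+(1-\sigma)\|x_n-x_{n+1}\|^2\le\|x_n-x_K\|^2-\|x_{n+1}-x_K\|^2.\tag{6}$$
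Sum over $n$, and use $r_n\ge0$, $\gamma_n\le1$ and $\|x_0-x_K\|\le1$. □

## 3 An upper bound

We call a function $P:\operatorname{int}(C)\to(0,\infty)$ a *determinant of degree $\nu$* if $P(ty)=t^\nu P(y)$ for $t>0$, and
$$\frac{P(y')}{P(y)}\ge\frac{\langle y',z\rangle}{\langle y,z\rangle}\qquad\text{whenever }0\prec y\preceq y'\text{ and }z\in B.\tag{7}$$
Such a function is nondecreasing, and $\nu\ge1$. The model is the product of the coordinates on $\mathbb R^m_+$.

**Theorem 1.** *Suppose that $C$ has a determinant of degree $\nu$. Put $b=\varepsilon\sqrt{1-\sigma/2}$ and $L=\log\big(1+\frac{2\Delta}{(1-\sigma)\varepsilon^2}\big)$. Then, for every $\varepsilon>0$,*
$$N(\varepsilon)\le\frac{\sqrt{\nu L}}{b}+\nu L.\tag{8}$$
*Moreover,*
$$\limsup_{\varepsilon\to0}\frac{\varepsilon^2N(\varepsilon)^2}{\log(1/\varepsilon)}\le\frac{\nu-1}{2-\sigma}.\tag{9}$$

*Proof.* By (5), $N=N(\varepsilon)$ is finite, and we may assume $N\ge1$. Take a run for which $S=\{n:\rho_n>\varepsilon\}$ has $N$ elements. There are three steps.

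**Step 1: decrease of the determinant.** For $\delta>0$, put $y_n=w_n+\delta e$. The sequence $P(y_n)$ is nonincreasing. By (4) and (7),
$$\log\frac{P(y_n)}{P(y_{n+1})}\ge\log\Big(1+\frac{b^2}{r_n+\delta}\Big)\qquad\forall n\in S.$$
The right hand side is convex and decreasing in $r_n$, and $\sum r_n\le1/2$. Sum over any $N'\ge1$ elements of $S$, all of them at least $k$. Jensen's inequality gives
$$N'\log\Big(1+\frac{2b^2N'}{1+2\delta N'}\Big)\le\log\frac{P(y_k)}{P(\delta e)}.\tag{10}$$

**Step 2: proof of (8).** Take $k=0$, $N'=N$ and $\delta=1/(2N)$. Since $y_0\preceq(\Delta+\delta)e$, (10) and (5) give
$$N\log(1+b^2N)\le\nu\log(1+2\Delta N)\le\nu L.$$
As $\log(1+t)\ge t/(1+t)$, we obtain $N^2\le\nu L/b^2+\nu LN$, which implies (8).

**Step 3: one degree is spent at the beginning of the run.** If $N(\varepsilon)$ is bounded, (9) is trivial. Otherwise $N\to\infty$ as $\varepsilon\to0$, by monotonicity. Fix $\eta\in(0,1)$ and take $\delta=\eta/N$. Among the first $\lceil\eta N\rceil$ elements of $S$ there is an index $j$ with $r_j\le1/(2\eta N)$. Applying (7) to $y_{j+1}\preceq(\Delta+\delta)e$ and $z_j$, we get
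$$\frac{P(y_{j+1})}{P(\delta e)}\le\Big(\frac{\Delta+\delta}{\delta}\Big)^{\nu}\,\frac{r_j+\delta}{\Delta+\delta}\le\Big(1+\frac{\Delta N}{\eta}\Big)^{\nu-1}\Big(1+\frac1{2\eta^2}\Big).$$
Use (10) with $k=j+1$ and the last $N'=N-\lceil\eta N\rceil$ elements of $S$. By (8), $b^2N\to0$ and $\log N\le(1+o(1))\log(1/\varepsilon)$. Hence
$$(1-o(1))\,\frac{(1-\eta)^2}{1+2\eta}\,2b^2N^2\le(\nu-1+o(1))\log\frac1\varepsilon.$$
Since $2b^2=(2-\sigma)\varepsilon^2$ and $\eta$ is arbitrary, (9) follows. □

We next show that many cones have determinants. For any measure $\mu$, let
$$C_p=\{(t,u)\in\mathbb R\times L^p(\mu):t\ge\|u\|_p\}.$$

**Proposition 1.**

1. *If $\dim Y=m<\infty$, then $C$ has a determinant of degree $m$.*
2. *If $\dim Y<\infty$ and $\Phi$ is a self-concordant barrier for $C$ with $\Phi(ty)=\Phi(y)-\nu\log t$, then $\exp(-\Phi)$ is a determinant of degree $\nu$.*
3. *If $1<p<\infty$, then $C_p$ has a determinant whose degree depends only on $p$. For $p=2$ the degree can be taken to be $2$.*

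*Proof.* 1. We use the Koecher–Vinberg characteristic function $\varphi(y)=\int_{C^+}\exp(-\langle y,\zeta\rangle)\,d\zeta$ (see [5]). It is finite and positive on $\operatorname{int}(C)$, and homogeneous of degree $-m$. For $z\in B$ and $t>0$,
$$\big(1-\exp(-t\langle y,z\rangle)\big)\varphi(y)=\int_{C^+\setminus(C^++tz)}\exp(-\langle y,\zeta\rangle)\,d\zeta.$$
The right hand side is nonincreasing in $y$. Dividing by $t$ and letting $t\to0$ shows that $\langle y,z\rangle\varphi(y)$ is nonincreasing. Thus $P=1/\varphi$ satisfies (7).

2. For continuously differentiable $P$, property (7) follows by integrating along $[y,y']$ the inequality
$$(\log P)'(y)h\ge\frac{\langle h,z\rangle}{\langle y,z\rangle}\qquad(y\in\operatorname{int}(C),\ h\in C,\ z\in B).\tag{11}$$
Put $\|h\|_y=\Phi''(y)[h,h]^{1/2}$. We use two standard facts [12, Sections 2.1 and 2.3]: $y-h\in C$ whenever $\|h\|_y\le1$, and $\|h\|_y\le-\Phi'(y)h$ for $h\in C$. The first gives $\langle h,z\rangle\le\|h\|_y\langle y,z\rangle$, and the second then gives (11).

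3. Let $Q(t,u)=t^p-\|u\|_p^p$. For $a,v$ in the unit ball of $L^p$, put
$$D_p(a,v)=1-\int v\,|a|^{p-1}\operatorname{sign}(a)\,d\mu.$$
By homogeneity, it suffices to check (11) for $y=(1,u)$, $h=(1,v)$ and $z=(1,-|a|^{p-1}\operatorname{sign}(a))$, where $\|u\|_p<1$ and $\|v\|_p,\|a\|_p\le1$. For $P=Q^{\nu/p}$, it reads
$$D_p(a,v)\,D_p(u,u)\le\nu\,D_p(a,u)\,D_p(u,v).\tag{12}$$
For $p=2$, this holds with $\nu=2$. Indeed, it involves only three vectors, and part 2 proved (11) for the standard barrier $-\log Q$ of a finite dimensional Lorentz cone.

For general $p$, let $1/p+1/p'=1$ and $\tilde a=|a|^{p/2}\operatorname{sign}(a)$. Then
$$D_p(a,v)=\frac{1-\|\tilde a\|_2^2}{p'}+\frac{1-\|\tilde v\|_2^2}{p}+\int g(a,v)\,d\mu,$$
where $g(a,v)=|a|^p/p'+|v|^p/p-v|a|^{p-1}\operatorname{sign}(a)$. On $\mathbb R^2$, the functions $g(a,v)$ and $(\tilde a-\tilde v)^2$ are continuous, homogeneous of degree $p$, and positive off the diagonal. By Taylor's formula, their ratio tends to $2(p-1)/p^2$ at nonzero diagonal points. By compactness of the unit circle, the ratio lies between two positive constants.

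Consequently $D_p(a,v)$ is comparable, with constants depending only on $p$, to
$$(1-\|\tilde a\|_2^2)+(1-\|\tilde v\|_2^2)+\|\tilde a-\tilde v\|_2^2=2D_2(\tilde a,\tilde v).$$
So (12), for a suitable $\nu=\nu(p)$, follows from the case $p=2$. □

## 4 A lower bound

The next lemma reduces the construction of slow runs to the construction of a matrix.

**Lemma 2.** *Let $G$ be a symmetric positive semidefinite matrix with nonnegative entries, indexed by $0,\dots,K-1$. Let $c_n\in C$ and $z_n\in B$, and put $E_{nl}=\langle c_l,z_n\rangle-G_{nl}$. Assume that*

a) *$G_{nn}>\varepsilon^2$ for all $n$, $\ \sum_{n,l}G_{nl}<1$, and $\sum_nc_n\prec\Delta e$;*

b) *for all $n$, $\ E_{nn}\ge-\frac\sigma2G_{nn}$, $\ \sum_{l=j}^{n-1}E_{nl}\ge0$ when $j<n$, and $\sum_{l=n+1}^{j}E_{nl}\le0$ when $j>n$.*

*Then $\underline N(\varepsilon)\ge K$. The corresponding map $F$ can be taken affine on a simplex and equal to $+\infty_C$ elsewhere.*

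*Proof.* **Step 1: points and values.** Choose $d_0,\dots,d_{K-1}\in X$ with Gram matrix $G$. For $0\le j\le K$, put $x_j=-\sum_{l<j}d_l$ and $v_j=-\sum_{l<j}c_l$. Then
$$\langle v_j-v_{n+1},z_n\rangle-\langle x_n-x_{n+1},x_j-x_{n+1}\rangle\ge-\frac\sigma2\|x_n-x_{n+1}\|^2.\tag{13}$$
This follows from (b), since the left hand side equals $\sum_{l=j}^nE_{nl}$ for $j\le n$ and $-\sum_{l=n+1}^{j-1}E_{nl}$ for $j>n$. By (a),
$$\|x_n-x_{n+1}\|>\varepsilon,\qquad\|x_j-x_0\|<1,\qquad v_0-v_j\prec\Delta e.\tag{14}$$

**Step 2: strict inequalities.** Let $u$ be a unit vector orthogonal to all the $x_j$, and let $t_j=2^{-j}\tau$ with $\tau>0$ small. Replace $x_j$ by $x_j+t_ju$ and $v_j$ by $v_j+\frac12t_j^2e$. Then (14) persists, and now $v_{n+1}\prec v_n$.

Since $t_n-t_{n+1}=t_{n+1}$, the left hand side of (13) increases by $\frac12(t_j-t_{n+1})^2$. The right hand side does not increase. Thus (13) is strict for $j\ne n+1$, while for $j=n+1$ it holds for any choice of points. After a further small perturbation of the $x_j$, we may therefore assume that they are also affinely independent.

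**Step 3: the map.** Redefine $d_n=x_n-x_{n+1}$, and choose orthonormal vectors $u_0,\dots,u_{K-1}$ orthogonal to all the $x_j$. For small $\theta>0$, put
$$x_n'=x_{n+1}-\theta(d_n+\theta u_n),\qquad v_n'=v_{n+1}-\theta\|d_n\|^2e.$$
The points $x_j$ and $x_n'$ are the vertices of a simplex $T$. Let $F$ be affine on $T$, with $F(x_j)=v_j$ and $F(x_n')=v_n'$, and let $F=+\infty_C$ outside $T$. This map satisfies the standing assumptions.

It is enough to verify (2), with $\gamma_n=1$, and (3) at the vertices of $T$. At $x_j$, inequality (2) is (13). At $x_n'$ it holds because
$$\langle v_n'-v_{n+1},z_n\rangle=-\theta\|d_n\|^2=\langle d_n,x_n'-x_{n+1}\rangle.$$
At $x_l'$ with $l\ne n$ it holds for small $\theta$, because (13) is strict for $j=l+1$. In the same way, (3) follows from (14).

Finally, $F(x_{n+1})\prec F(x_n)$ and $\rho_n=\|d_n\|>\varepsilon$. For small $\theta$, the point $x_n'$ shows that
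$$s(x_{n+1})\ge\frac{\|d_n\|^2}{(\|d_n\|^2+\theta^2)^{1/2}}>\varepsilon.\qquad\square$$

A *flag of length $\ell$* consists of $h_1,\dots,h_\ell\in C$ and $\zeta_1,\dots,\zeta_\ell\in B$ such that
$$\langle h_i,\zeta_i\rangle=1,\qquad\langle h_j,\zeta_i\rangle=0\quad(j>i).$$
A chain of exposed faces $C=H_1\supsetneq\dots\supsetneq H_{\ell+1}$ gives a flag: let $\zeta_i$ expose $H_{i+1}$, and take a suitably scaled $h_i\in H_i\setminus H_{i+1}$.

**Theorem 2.** *If $C$ has a flag of length $\ell\ge2$, then*
$$\liminf_{\varepsilon\to0}\frac{\varepsilon^2\underline N(\varepsilon)^2}{\log(1/\varepsilon)}\ge\frac{\ell-1}{2-\sigma}.$$

*Proof.* The run has $\ell-1$ phases. In each phase, weight is transferred geometrically from $\zeta_1$ to one of the other functionals.

**Step 1: the data.** Fix $\kappa\in(0,1)$, let $\varepsilon$ be small, and put
$$\lambda=\log\frac1\varepsilon,\quad J=\Big\lfloor\frac\kappa\varepsilon\sqrt{\frac{\lambda}{(2-\sigma)(\ell-1)}}\Big\rfloor,\quad q=\exp(-\lambda/J),\quad\beta=\Big(1-\frac\sigma2\Big)\frac{\varepsilon^2}{\kappa}.$$
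Then $q^{-J}=1/\varepsilon$ and $1-q\sim\lambda/J$. Index the steps by the pairs $(i,k)$, with $2\le i\le\ell$ and $1\le k\le J$, in lexicographic order. Define
$$c_{(i,k)}=\beta q^{k-J}h_i,\qquad z_{(i,k)}=q^{J-k}\zeta_i+(1-q^{J-k})\zeta_1\in B.$$
Let $G$ be block diagonal, with $\ell-1$ blocks equal to
$$\beta\,\big(q^{|k-l|}\big)_{k,l=1}^J+\frac{\sigma\varepsilon^2}{2\kappa}I.$$
It is positive semidefinite, because $(q^{|k-l|})$ is the Gram matrix of the vectors $\sqrt{1-q^2}\sum_{j\ge k}q^{j-k}u_j$, where $\{u_j\}$ is an infinite orthonormal sequence.

**Step 2: condition (b).** The number $\langle c_{(j,l)},z_{(i,k)}\rangle$ is zero for $j>i$, equals $\beta q^{l-k}$ for $j=i$, and is nonnegative for $j<i$. Hence $E$ vanishes above the diagonal and is nonnegative below it. On the diagonal, $G_{nn}=\varepsilon^2/\kappa$ and $E_{nn}=-\frac\sigma2G_{nn}$.

**Step 3: condition (a).** Clearly $G_{nn}>\varepsilon^2$. Since $G_{nn}\le2\beta$, each row sum of $G$ is at most $2\beta/(1-q)$. Therefore
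$$\sum_{n,l}G_{nl}\le(1+o(1))\frac{2\beta(\ell-1)J^2}{\lambda}\le(1+o(1))\kappa<1.$$
The sum of the $c_{(i,k)}$ is a multiple of $h_2+\dots+h_\ell$, with coefficient at most
$$\frac{\beta q^{-J}}{1-q}=O(\varepsilon J/\lambda)=O(\lambda^{-1/2}).$$
So this sum is $\prec\Delta e$ for small $\varepsilon$. Lemma 2 gives $\underline N(\varepsilon)\ge(\ell-1)J$, and letting $\kappa\to1$ completes the proof. □

**Corollary 1.**

1. *Let $\nu\ge2$. If $C$ is a polyhedral cone of dimension $\nu$, a symmetric cone of rank $\nu$, or an infinite dimensional Lorentz cone $C_2$ with $\nu=2$, then*
$$\underline N(\varepsilon)\sim N(\varepsilon)\sim\frac1\varepsilon\sqrt{\frac{\nu-1}{2-\sigma}\log\frac1\varepsilon}.$$
2. *If $\dim Y\ge2$, then $\underline N(\varepsilon)$ is at least of order $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$. If, in addition, $\dim Y<\infty$, or $C=C_p$ with $1<p<\infty$, then both $\underline N$ and $N$ have exactly this order.*

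*Proof.* 1. By Theorems 1 and 2, we need a determinant of degree $\nu$ and a flag of length $\nu$. A polyhedral cone has a chain of exposed faces of dimensions $\nu,\dots,0$, and Proposition 1(1) applies. A symmetric cone has a logarithmically homogeneous self-concordant barrier with parameter equal to its rank [9]. It is also self-dual and contains $\nu$ nonzero orthogonal elements, namely a Jordan frame [5]. After scaling, these form a flag. For $C_2$, use Proposition 1(3) and the flag constructed next.

2. Since $Y\setminus\{0\}$ is connected, $C$ has a nonzero boundary point $h_2$. Let $\zeta_1\in B$ support $C$ at $h_2$, and let $h_1=e$. Since $-h_2\notin C$, some $\zeta_2\in B$ is positive at $h_2$. Scaling $h_2$ gives a flag of length $2$. Now apply Theorems 1 and 2 and Proposition 1. □

Undoing the normalization $\alpha=R=1$ in part 1 gives (1).

## 5 Arbitrary cones

An infinite dimensional cone need not have a determinant. To cover every cone, we use an approximate version of flags. For $\delta>0$, a *$\delta$-flag of length $m$* consists of $h_1,\dots,h_m\in C$ and $\zeta_1,\dots,\zeta_m\in B$ such that
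$$\sum_jh_j\preceq\Delta e,\qquad\langle h_i,\zeta_i\rangle=4\delta,\qquad\sum_{j>i}\langle h_j,\zeta_i\rangle\le\delta\quad(1\le i\le m).$$
Let $\Lambda(\delta)\in\{0,1,\dots,\infty\}$ be the supremum of their lengths. Subfamilies of $\delta$-flags are $\delta$-flags. Scaling the $h_i$ shows that $\Lambda$ is nonincreasing.

**Theorem 3.** *For every cone $C$ as in Section 2 and every $\varepsilon\in(0,1/3]$,*
$$\min\Big\{\max\Big\{\frac{\sqrt{\Lambda(\varepsilon)}}{5\varepsilon},\,\Lambda(2\varepsilon^2)\Big\},\ \frac1{15\varepsilon^2}\Big\}\le\underline N(\varepsilon)\le N(\varepsilon)\le\frac8\varepsilon\sqrt{\frac{\Lambda(\varepsilon^2/8)}{1-\sigma}}.$$

*Proof.* **Step 1: a slow run contains a long approximate flag.** We use the standard probabilistic deletion argument. Take a run, $S$ and $N$ as in the proof of Theorem 1, and let $\delta=\varepsilon^2/8$. By (4), for each $n\in S$ there is $\theta_n\in(0,1]$ such that $h_n=\theta_n(w_n-w_{n+1})$ satisfies $\langle h_n,z_n\rangle=4\delta$. Moreover,
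$$\sum_{n\in S}h_n\preceq\Delta e,\qquad\sum_{l\in S,\ l>n}\langle h_l,z_n\rangle\le r_n.$$

Select the elements of $S$ independently with probability $\pi=(1-\sigma)\delta N/2$. By (5), $\pi\le1$. Let $T_n$ be the sum of $\langle h_l,z_n\rangle$ over the selected $l>n$. The selected indices with $T_n\le\delta$ form a $\delta$-flag.

Since $\sum r_n\le1/2$, at least $N/2$ elements of $S$ have $r_n\le1/N$. For each of them, $T_n$ has expectation at most $\delta/2$, so $T_n\le\delta$ with probability at least $1/2$. This event is independent of the selection of $n$. The expected length of the $\delta$-flag is thus at least
$$\frac{\pi N}4=\frac{(1-\sigma)\varepsilon^2N^2}{64},$$
which proves the upper bound.

**Step 2: a long approximate flag gives a slow run.** We claim that, for positive integers $m$ and $J$,
$$\Lambda(2J\varepsilon^2)\ge m\ \text{ and }\ 5mJ^2\varepsilon^2\le1\quad\Longrightarrow\quad\underline N(\varepsilon)\ge mJ.\tag{15}$$
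Take a $\delta$-flag of length $m$ with $\delta=2J\varepsilon^2$. Put $h_{m+1}=0$, $h_i'=(h_i+h_{i+1})/4$ and $A_{ij}=\langle h_j',\zeta_i\rangle\ge0$. Then
$$\delta\le A_{ii}\le\tfrac54\delta,\qquad A_{i,i-1}\ge\delta\ \ (i>1),\qquad\sum_{j>i}A_{ij}\le\tfrac12\delta.$$
Let $\Gamma$ be the tridiagonal matrix with $\Gamma_{ii}=A_{ii}$ and $\Gamma_{i,i\pm1}=\delta/2$. It is diagonally dominant, hence positive semidefinite. For $1\le i\le m$ and $1\le k\le J$, in lexicographic order, put
$$c_{(i,k)}=h_i'/J,\qquad z_{(i,k)}=\zeta_i,\qquad G_{(i,k),(j,l)}=\Gamma_{ij}/J.$$
The matrix $G$ is positive semidefinite, its diagonal entries are at least $2\varepsilon^2$, and its entries sum to at most $\frac94mJ\delta<1$. Also $\sum c_{(i,k)}\preceq\Delta e/2$. This gives condition (a) of Lemma 2.

The entries of $E$ are $(A_{ij}-\Gamma_{ij})/J$. They vanish for $j=i$ and are nonnegative for $j<i$. They are nonpositive for $j=i+1$ and nonnegative for $j>i+1$, and in each row the entries with $j>i$ have nonpositive total. Hence all the partial sums to the right of the diagonal are nonpositive. Condition (b) holds, and (15) follows.

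**Step 3: choice of $m$ and $J$.** Let $M=\lfloor1/(5\varepsilon^2)\rfloor$, so that $M\ge1/(10\varepsilon^2)$. Taking $J=1$ in (15) gives $\underline N(\varepsilon)\ge\min\{\Lambda(2\varepsilon^2),M\}$.

Next take $m=\min\{\Lambda(\varepsilon),M\}$, which we may assume positive, and $J=\lfloor1/(\varepsilon\sqrt{5m})\rfloor\ge1$. Then $2J\varepsilon^2\le\varepsilon$, so (15) applies and gives $\underline N(\varepsilon)\ge\sqrt m/(2\sqrt5\,\varepsilon)$. These two estimates imply the lower bound. □

The following characterizations are immediate from Theorem 3.

**Corollary 2.** *For every cone $C$ as in Section 2:*

1. *$N(\varepsilon)=O\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\big)$ if and only if $\Lambda(\delta)=O(\log(1/\delta))$.*
2. *$N(\varepsilon)$ has order $\varepsilon^{-2}$ if and only if $\liminf_{\delta\to0}\delta\Lambda(\delta)>0$.*

We close this section with three examples.

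**Proposition 2.**

1. *Let $C$ be the positive cone of $L^\infty[0,1]$, with $e=1$, and let $\varepsilon^2<\min\{1,\Delta\}$. Then $\underline N(\varepsilon)\ge\lceil\varepsilon^{-2}\rceil-1$. If $\sigma=0$, then $\underline N(\varepsilon)=N(\varepsilon)=\lceil\varepsilon^{-2}\rceil-1$.*
2. *For $C_p\subset\mathbb R\times\ell^p$ with $p\in\{1,\infty\}$ and $e=(1,0)$, both $\underline N$ and $N$ have order $\varepsilon^{-2}$.*
3. *Let $C=\mathbb R^m_+$ with the maximum norm, $e=(1,\dots,1)$, $\Delta=1$ and $\sigma=0$. For all $m\ge2$ and $\varepsilon\le1/5$, both $\underline N$ and $N$ are within absolute constant factors of*
$$\min\big\{\varepsilon^{-1}\sqrt{m\log(1/\varepsilon)},\ \varepsilon^{-2}\big\}.$$

*Proof.* 1. Let $K=\lceil\varepsilon^{-2}\rceil-1$, and choose $g$ with $\varepsilon^2<g<\min\{\Delta,1/K\}$. Take $K$ disjoint intervals. Let $c_n$ be $g$ times the characteristic function of the $n$-th interval, and let $z_n$ be the mean over it. With $G=gI$ we have $E=0$, so Lemma 2 applies. For $\sigma=0$, (4) gives $\varepsilon^2N(\varepsilon)<1$.

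2. Let $u_i$ be the $i$-th unit sequence. Let $a_i$ have entry $1$ in position $i$ and $-1$ elsewhere. For $p=1$, take $h_i=2\delta(1,u_i)$ and $\zeta_i=(1,a_i)$. For $p=\infty$, exchange $u_i$ and $a_i$. Then $\langle h_j,\zeta_i\rangle$ equals $4\delta$ for $j=i$ and $0$ otherwise, and $h_i\preceq4\delta e$. Thus $\Lambda(\delta)\ge\lfloor\Delta/(4\delta)\rfloor$. Apply Theorem 3 and (5).

3. By Theorem 3 and (5), it suffices to show that, for any $\Delta\ge\delta$,
$$(m-1)\lfloor\log_5(\Delta/\delta)\rfloor\le\Lambda(\delta)\le m\log_3(1+\Delta/\delta).\tag{16}$$
Given a $\delta$-flag, put $y_i=\delta e+\sum_{j\ge i}h_j$. By (7), a determinant of degree $m$ satisfies $P(y_i)\ge3P(y_{i+1})$. This gives the upper bound. For the lower bound, let $J=\lfloor\log_5(\Delta/\delta)\rfloor$, and let $u_1,\dots,u_m$ be the coordinate vectors. The pairs
$$h_{(i,k)}=4\delta\,5^{J-k}u_i,\qquad\zeta_{(i,k)}=5^{k-J}u_i+(1-5^{k-J})u_m\qquad(i<m,\ 1\le k\le J)$$
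form a $\delta$-flag in lexicographic order. □

## 6 Final remarks

**Remark 1.** The upper bounds do not need $\Omega_0$ to be bounded. Under the $C$-completeness assumption of [1], each generated sequence admits a point $x^*$ with $F(x^*)\preceq F(x_n)$ for all $n$. The proofs apply with $x^*$ in place of $x_K$, with $R\ge\|x_0-x^*\|$, and with any $\Delta>0$ such that $F(x_0)-F(x^*)\preceq\Delta e$. Some dependence on $\Delta$ is unavoidable. By (16) and Theorem 3, two objectives already allow $1/(15\varepsilon^2)$ steps if $\Delta$ may grow with $1/\varepsilon$.

**Remark 2.** The slowdown is caused by changes of scalarization. Suppose that $z_n$ is constant, and let $n_1<\dots<n_N$ be the steps with residual greater than $\varepsilon$. Then (4) gives $r_{n_i}\ge(N-i)\varepsilon^2/2$, and summing gives $N\le1+\sqrt2/\varepsilon$, for every cone. The same argument applies to runs with $F(x_{n+1})\preceq F(x_n)-\frac12\rho_n^2e$ at every step. Either rule therefore restores the scalar order.

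**Remark 3.** The problems in our lower bounds depend on $\varepsilon$, and their dimension grows with the length of the run. This growth is necessary. By (6), every run is a self-contracted sequence. In a fixed Euclidean space, the length of such a sequence is at most a dimensional constant times its diameter [3]. So the order is $O(1/\varepsilon)$ when $\dim X$ is fixed and finite.

**Remark 4.** Determinants can have much smaller degree than barriers. A barrier with parameter $\nu$ for $C_p\subset\mathbb R\times\mathbb R^n$ yields an ellipsoid that approximates the unit ball of $\ell^p_n$ within a factor $1+3\nu$ [12, Section 2.3]. Hence $1+3\nu\ge n^{|1/2-1/p|}$. In contrast, for $1<p<\infty$ the degree in Proposition 1(3) does not depend on $n$.

**Remark 5.** Two questions remain open. Theorems 1 and 2 identify the leading constant only when the length of a flag matches the degree of a determinant. Theorem 3 does not identify the exponent when $\Lambda(\delta)$ has order $\delta^{-a}$ with $0<a<1$.

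## References

[1] Bonnel, H., Iusem, A.N., Svaiter, B.F. Proximal methods in vector optimization. *SIAM Journal on Optimization* **15** (2005) 953–970. (Numbering follows the preprint of June 2003.)

[2] Brézis, H., Lions, P.-L. Produits infinis de résolvantes. *Israel Journal of Mathematics* **29** (1978) 329–345.

[3] Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis* **25** (2015) 1211–1239.

[4] Drori, Y., Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming* **145** (2014) 451–482.

[5] Faraut, J., Korányi, A. *Analysis on Symmetric Cones*. Oxford University Press (1994).

[6] Fliege, J., Vaz, A.I.F., Vicente, L.N. Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software* **34** (2019) 949–959.

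[7] Gu, G., Yang, J. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM Journal on Optimization* **30** (2020) 1905–1921.

[8] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization* **29** (1991) 403–419.

[9] Güler, O., Tunçel, L. Characterization of the barrier parameter of homogeneous convex cones. *Mathematical Programming* **81** (1998) 55–76.

[10] Gupta, C., Balakrishnan, S., Ramdas, A. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research* **22** (2021); arXiv:1908.01089.

[11] Hildebrand, R. Canonical barriers on convex cones. *Mathematics of Operations Research* **39** (2014) 841–850.

[12] Nesterov, Yu., Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM (1994).

[13] Richtárik, P., Li, H. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147 (2026).

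[14] Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization* **14** (1976) 877–898.

[15] Sampaio, P.R. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025).

[16] Tanabe, H., Fukuda, E.H., Yamashita, N. Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters* **17** (2023) 333–350.

[17] Taylor, A.B., Hendrickx, J.M., Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM Journal on Optimization* **27** (2017) 1283–1313.
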